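# Hubs from Harmonic Forgetting in Sparse Dynamic Multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequences of interactions can be modeled as multigraphs in which new edges favor recently active vertices. Ghalebi et al. showed that this kind of forgetting, implemented with a distance-dependent Chinese restaurant process, produces sparsity. We ask whether forgetting can also produce hubs: vertices whose degrees grow like a fractional power of the number $n$ of edges. We show that it does when an interaction of age $d$ has weight about $c/d$. Every degree then grows almost surely like $n^\beta$, where $\beta\in(0,1)$ solves a digamma equation in the concentration parameter. We determine the degree distribution, with constants, at all scales below the largest degree. It is a double power law, with tail exponent $1/2$ below $\log^2 n$ and $1/\beta$ above, up to an explicit logarithmic correction. Faster decay gives growth exponent zero for the largest degree, and slower decay gives exponent one.

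## 1 Introduction

Interaction networks, such as records of who emailed whom, are naturally represented as growing multigraphs. They tend to be sparse, and they tend to contain hubs. A hub takes part in far more interactions than a typical vertex, while accounting for a small share of the total.

Ghalebi, Mahyar, Grosu, Taylor and Williamson [1] obtain sparsity by letting the influence of past edges decay, using the distance-dependent Chinese restaurant process (ddCRP) [2]. The power laws in their simulations come from a hierarchical version of the model, which has a Pitman–Yor base measure. This leaves a question about the basic model. Decay removes the advantage of old vertices, and that advantage is what usually creates hubs. Can hubs arise from the decay function alone, and what degree distribution accompanies them?

We show that they arise at harmonic decay, $f(d)\sim c/d$. This case falls between the two assumptions of [1]: the total weight of the past is unbounded, but grows more slowly than any power. The concentration parameter then controls the growth exponent of the degrees. The degree distribution splits into two power laws, although the model has only one mechanism.

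**Contributions:** (1) We find the growth exponent of the expected maximum degree for every decay function such that $df(d)$ has a limit in $[0,\infty]$; (2) for harmonic decay, we prove almost sure limits for every degree and for the maximum degree; (3) we prove sharp asymptotics for the degree distribution, covering both power laws and the crossover between them.

## 2 Background and related work

We first review degree behavior in related multigraph models (Section 2.1) and in urns with memory (Section 2.2). We then define the ddCRP multigraph (Section 2.3).

### 2.1 Degrees in sparse multigraphs

**Edge-exchangeable multigraphs** [3, 4] can be sparse, but every vertex that appears has linearly growing degree. Sublinear degrees are available in the non-exchangeable models of [5, 6], which control the arrival of new vertices.

**Double power laws** are obtained in [7] from random measures whose Lévy intensity has one power law at zero and another at infinity. They also appear in a continuum analysis of accelerated network growth [8], and tentatively in simulations of the hierarchical model in [1]. The model studied here has neither a heavy-tailed base measure nor accelerated growth.

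### 2.2 Urns with memory

**Simon's model** introduces new items with a fixed probability. Cattuto et al. [9] give an approximate analysis of a version with hyperbolic memory. O'Brien and Gleeson [10] use a branching approximation for general kernels, and find the critical branching exponent with an exponential cutoff. Bertoin [11] proves a transition between power-law and exponential tails when weights are a power of an item's position. In our setting, the probability of a new item is of order $1/\log n$.

**Two-color Pólya urns** with power-law memory are the closest earlier work. Hisakado and Mori [12] and Mori et al. [13] study an autocorrelation that obeys the same recursion as the expected degree increments in our model. Using numerics and a power-law ansatz, they identify harmonic decay as critical and predict an exponent equal to our $1-\beta$. The equation for $\beta$ is therefore theirs, in integral form. Lemma 2 below proves a summed version of their prediction. Our results on the maximum degree, almost sure growth and the degree distribution require information beyond that recursion.

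**The harmonic descent chain** describes one line of ancestry in our model when $f(d)=1/d$ and the concentration parameter is zero. Aldous, Janson and Li [14] found its limiting occupation probabilities; see also [15]. Its connection with a subordinator with digamma exponent comes from work on critical beta-splitting trees [16].

### 2.3 The ddCRP multigraph

Let $\tau>0$, and let $f:\mathbb N\to[0,\infty)$ be non-increasing with $f(1)>0$. Edge $(s_n,r_n)$ arrives at time $n$. Following Equation 2 of [1], its endpoints are drawn independently given the earlier edges. Each endpoint is a new vertex with weight $\tau$, or an existing vertex $v$ with weight
$$\sum_{j<n}f(n-j)\big(1[s_j=v]+1[r_j=v]\big).$$
Two new endpoints give two different vertices. The degree $\deg_n(v)$ is the number of endpoints equal to $v$ among the first $n$ edges. We write $\Delta_n$ for the maximum degree and $N_n(x)$ for the number of vertices of degree greater than $x$.

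## 3 Decay functions that produce hubs

The size of the largest hub depends on how $f$ compares with $1/d$.

**Assumption 1.** The limit $c=\lim_{d\to\infty}df(d)$ exists in $[0,\infty]$.

Let $\psi=\Gamma'/\Gamma$. If $0<c<\infty$, set $\theta=\tau/(2c)$ and let $\beta\in(0,1)$ be the unique solution of
$$\psi(1)-\psi(\beta)=\theta. \tag{1}$$
Set $\beta=0$ if $c=0$, and $\beta=1$ if $c=\infty$.

**Theorem 1.** *Under Assumption 1, $\mathbb E\Delta_n=n^{\beta+o(1)}$.*

All proofs are in Appendix A. The window, exponential and logistic decays of [1] have $\beta=0$, as does $d^{-a}$ for $a>1$. For $a<1$ we have $\beta=1$. Within Assumption 1, only harmonic decay gives an intermediate exponent.

## 4 Multigraphs with harmonic decay

For sharper results we assume a rate of convergence.

**Assumption 2.** For some $c\in(0,\infty)$ and $\epsilon\in(0,1)$, we have $df(d)=c+O(d^{-\epsilon})$.

*Remark.* This covers $f(d)=c/d$ and the hyperbolic decay $f(d)=1/(1+d/c)$. The asymptotics in Theorem 3 depend on $f$ and $\tau$ only through $\theta$.

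**Theorem 2.** *Under Assumption 2, almost surely, $n^{-\beta}\deg_n(v)$ converges to a limit $W_v\in(0,\infty)$ for every vertex $v$, and $n^{-\beta}\Delta_n\to\max_vW_v<\infty$.*

To describe the degree distribution, define
$$\alpha_1=\frac1{\beta\psi'(\beta)},\qquad \alpha_p=\frac{1}{2(\psi(p\beta)-\psi(\beta))}\sum_{i=1}^{p-1}\binom pi\alpha_i\alpha_{p-i}\quad(p\ge2). \tag{2}$$
We show that there is a unique measure $\nu$ on $(0,\infty)$ with $p$th moment $\alpha_p$ for every integer $p\geq2$, and that $A=\int y^{1/\beta}\nu(dy)$ is positive and finite. Write $X_n\simeq y_n$ if $X_n/y_n\to1$ in probability.

**Theorem 3.** *Under Assumption 2, the following hold for deterministic $x=x_n$.*

*(a) If $x\ge0$ is a fixed integer, then*
$$N_n(x)\simeq\frac{2\theta n}{\log n}\sum_{j>x}\frac{j^{j-1}e^{-j}}{j!}.$$
*In particular, the number of vertices satisfies $N_n(0)\simeq2\theta n/\log n$.*

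*(b) If $x\to\infty$ and $x=o(\log^2n)$, then*
$$N_n(x)\simeq\frac{2\theta n}{\log n}\sqrt{\frac2{\pi x}}.$$

*(c) There is a positive non-increasing function $\Psi$ on $(0,\infty)$ such that, at its continuity points,*
$$N_n(y\log^2n)\simeq\frac{2\theta n}{\log^2n}\Psi(y).$$
*It satisfies $\Psi(y)\sim\sqrt{2/(\pi y)}$ as $y\to0$, and $\Psi(y)\sim Ay^{-1/\beta}$ as $y\to\infty$.*

*(d) If $x/\log^2n\to\infty$ and $x=o(n^\beta)$, then*
$$N_n(x)\simeq2\theta A\,\frac n{x^{1/\beta}}\left(\log\frac n{x^{1/\beta}}\right)^{2/\beta-2}.$$

**Mechanism.** A typical endpoint is copied about once, and its copies arrive after a delay that is small compared with $n$. Low degrees therefore follow a critical branching process. A family that lasts for about $\log n$ generations reaches size about $\log^2n$ and spreads over a positive fraction of the timeline. Beyond that size, growth at exponent $\beta$ takes over. The main step of the proof is a quadratic equation for the Laplace transform of a degree that covers both regimes (Lemma 5).

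## 5 Examples

Gauss's values of the digamma function give the following exact cases.

| $\tau/c$ | Order of $\Delta_n$ | Lower tail exponent | Upper tail exponent |
|---|---|---|---|
| $6\log2-\pi$ | $n^{3/4}$ | $1/2$ | $4/3$ |
| $4\log2$ | $n^{1/2}$ | $1/2$ | $2$ |
| $6\log2+\pi$ | $n^{1/4}$ | $1/2$ | $4$ |

When $1/\beta$ is an integer, $A=\alpha_{1/\beta}$. For $f(d)=1/d$ and $\tau=4\log2$, Theorem 3(d) becomes
$$N_n(x)\simeq\frac{32}{\pi^4}\,\frac n{x^2}\log^2\frac n{x^2},\qquad \log^2n\ll x\ll\sqrt n.$$

## 6 Discussion

The basic model of [1] can generate sparsity, sublinear hubs and a double power law without a hierarchical prior. With harmonic decay, varying $\tau$ gives every upper tail exponent in $(1,\infty)$.

Our results assume equally spaced arrivals and count edges with multiplicity. Irregular arrivals, numbers of distinct neighbors and the hierarchical model are natural next cases.

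## Broader impacts

These results describe what a choice of decay function implies about unequal activity in a network. They are asymptotic, and the crossover scale grows very slowly, so they should be used cautiously as descriptions of small datasets.

## References

[1] E. Ghalebi, H. Mahyar, R. Grosu, G. W. Taylor, S. A. Williamson. A nonparametric Bayesian model for sparse dynamic multigraphs. arXiv:1910.05098.

[2] D. Blei, P. Frazier. Distance dependent Chinese restaurant processes. *JMLR* 12, 2011.

[3] D. Cai, T. Campbell, T. Broderick. Edge-exchangeable graphs and sparsity. *NeurIPS*, 2016.

[4] H. Crane, W. Dempsey. Edge exchangeable models for interaction networks. *JASA* 113, 2018.

[5] G. Di Benedetto, F. Caron, Y. W. Teh. Non-exchangeable random partition models for microclustering. arXiv:1711.07287.

[6] B. Bloem-Reddy, P. Orbanz. Preferential attachment and vertex arrival times. arXiv:1710.02159.

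[7] F. Ayed, J. Lee, F. Caron. Beyond the Chinese restaurant and Pitman–Yor processes: statistical models with double power-law behavior. *ICML*, 2019.

[8] S. Dorogovtsev, J. Mendes. Language as an evolving word web. *Proc. R. Soc. B* 268, 2001.

[9] C. Cattuto, V. Loreto, V. Servedio. A Yule–Simon process with memory. *Europhys. Lett.* 76, 2006.

[10] J. O'Brien, J. Gleeson. Memory-cognizant generalization to Simon's random-copying neutral model. arXiv:2102.11705.

[11] J. Bertoin. A version of Herbert A. Simon's model with slowly fading memory and its connections to branching processes. arXiv:1901.08311.

[12] M. Hisakado, S. Mori. *Physica A* 544, 123480, 2020.

[13] S. Mori, M. Hisakado, K. Nakayama. Pólya urn with memory kernel and asymptotic behaviors of autocorrelation function. arXiv:2105.10653.

[14] D. Aldous, S. Janson, X. Li. The harmonic descent chain. arXiv:2405.05102.

[15] S. Svihla. Exact asymptotics for the harmonic descent chain and extended convergence bounds for recursive statistics. arXiv:2611.00347.

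[16] D. Aldous, S. Janson. The critical beta-splitting random tree II: overview and open problems. arXiv:2303.02529.

[17] D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.* 9, 2000.

[18] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., 1971.

[19] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[20] M. Aizenman, C. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36, 1984.

[21] O. Nerman. On the convergence of supercritical general (C-M-J) branching processes. *Z. Wahrsch. Verw. Gebiete* 57, 1981.

# Supplementary material

## A Proofs

We use three standard results.

- **Disjoint occurrence** [17]. In a finite product probability space, the probability that several events are certified by disjoint sets of coordinates is at most the product of their probabilities.
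- **Continuity theorem** [18, XIII.1]. If the Laplace transforms of measures on $[0,\infty)$ converge to finite limits on a half-line, the measures converge vaguely to the measure with the limiting transform.
- **Renewal theorem** [19, I.4]. For a subordinator with infinite Lévy measure and finite mean $m$, the potential measure has no atoms, and its mass on $[y,y+h]$ tends to $h/m$ as $y\to\infty$.

### A.1 Links and moments

Multiplying $f$ and $\tau$ by the same constant does not change the model. We therefore take $c=1$ whenever $0<c<\infty$, and put $\theta=\tau/2$ in all cases. Constants $C$ may change from line to line. Define
$$\ell_k=\theta+\sum_{d<k}f(d),\qquad P(k,j)=\frac{f(j-k)}{\ell_j}1[j>k],\qquad G=\sum_{m\ge0}P^m.$$
We write $G[u_j]_k=\sum_jG(k,j)u_j$. If $c<\infty$, then for every $\eta>0$,
$$\ell_j\le C_\eta\ell_k(j/k)^\eta\qquad(j\ge k). \tag{3}$$
Under Assumption 2, $\ell_k=\log k+O(1)$.

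We use the link representation of [2]. Write $|a|$ for the arrival time of endpoint $a$. Independently, each endpoint $b$ is a root with probability $\theta/\ell_{|b|}$, and links to a given earlier endpoint $a$ with probability $P(|a|,|b|)/2$. The vertices of the multigraph are the trees of this forest. The times met by following links from time $j$ form a killed Markov chain, which visits $k$ with probability $G(k,j)$.

Let $T_a$ consist of $a$ and its descendants. Let $D_a=D_{a,n}$ count its members up to time $n$. This variable depends only on links later than $|a|$. We write $D_k$ for a variable with its law when $|a|=k$, and set
$$\mu_k^{(p)}=\mathbb ED_k^p,\qquad \mu_k=\mu_{k,n}=\mathbb ED_k=\sum_{j\le n}G(k,j).$$

Suppose $\xi_i$ is an indicator determined by the link of $b_i$, and the trees $T_{b_i}$ are disjoint whenever all $\xi_i=1$. The event $\{\xi_i=1,D_{b_i}\ge x_i\}$ is certified by the links of $T_{b_i}$. Hence, for non-negative non-decreasing $\varphi_i$,
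$$\mathbb E\prod_i\xi_i\varphi_i(D_{b_i})\le\prod_i\mathbb E\xi_i\;\mathbb E\varphi_i(D_{b_i}). \tag{4}$$
Distinct roots have disjoint trees, so
$$\mathbb EN_n(x)=\sum_{k\le n}\frac{2\theta}{\ell_k}\mathbb P(D_k>x),\qquad \operatorname{Var}N_n(x)\le\mathbb EN_n(x). \tag{5}$$

For $c<\infty$, put $\kappa(\gamma)=\theta+c(\psi(\gamma)-\psi(1))$. This is positive for $\gamma>\beta$.

**Lemma 1.** *Suppose Assumption 1 holds with $c<\infty$. For $\gamma>\beta$ and $p\ge0$,*
$$G[j^{-\gamma}]_k\sim\frac{\ell_kk^{-\gamma}}{\kappa(\gamma)}\quad(k\to\infty),\qquad G[\ell_j^pj^{-\gamma}]_k\le C\ell_k^{p+1}k^{-\gamma}\quad(k\ge1).$$

*Proof.* For $\gamma>0$ let $u^\gamma_k=\ell_kk^{-\gamma}$. Then $(u^\gamma-Pu^\gamma)_k=\kappa_k(\gamma)k^{-\gamma}$, where
$$\kappa_k(\gamma)=\theta+\frac1k\sum_{d\ge1}df(d)\,\varphi(d/k),\qquad \varphi(x)=\frac{1[x<1]-(1+x)^{-\gamma}}x.$$
The function $\varphi$ has bounded variation, is $O(x^{-1-\gamma})$ at infinity, and has integral $\psi(\gamma)-\psi(1)$. Thus $\kappa_k(\gamma)\to\kappa(\gamma)$. Under Assumption 2 the error is $O(k^{-\epsilon})$.

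Now take $\beta<\gamma'<\gamma$. For large $k$ we have $(Pu^{\gamma'})_k\le u_k^{\gamma'}$. Since $P^m$ only involves times beyond $m$, it follows that $(P^mu^\gamma)_k\le m^{\gamma'-\gamma}u^{\gamma'}_k\to0$. Telescoping gives $G[\kappa_j(\gamma)j^{-\gamma}]_k=u_k^\gamma$ for large $k$, which proves the first claim. Finiteness for the remaining $k$ follows by downward induction from $G=I+PG$. The second claim then follows from (3). ∎

Under Assumption 2, define measures on $[1,\infty)$ by $U_k=\ell_k^{-1}\sum_jG(k,j)\delta_{j/k}$. Apply the continuity theorem in the variable $\log z$. By Lemma 1, there is a measure $U$ such that, for every $\gamma>\beta$,
$$z^{-\gamma}U_k(dz)\to z^{-\gamma}U(dz)\text{ weakly},\qquad\int z^{-\gamma}U(dz)=\frac1{\kappa(\gamma)}. \tag{6}$$
The function
$$\kappa(\beta+\lambda)=\psi(\beta+\lambda)-\psi(\beta)=\int_0^\infty(1-e^{-\lambda y})\frac{e^{-\beta y}}{1-e^{-y}}\,dy$$
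is the Laplace exponent of a subordinator with mean $\psi'(\beta)$. Its potential measure is the image of $z^{-\beta}U(dz)$ under $\log$. By the renewal theorem, $U$ has no atoms and
$$U[1,z]\sim\alpha_1z^\beta\qquad(z\to\infty). \tag{7}$$

**Lemma 2.** *Under Assumption 2, there is a positive sequence $h$ with $Ph=h$ and $h_k\sim\ell_kk^{-\beta}$. The ratios $\rho_{k,n}=\mu_{k,n}/(n^\beta h_k)$ are bounded, and tend to $\alpha_1$ whenever $n/k\to\infty$.*

*Proof.* Since $(Pu^\beta-u^\beta)_k=O(k^{-\beta-\epsilon})$, Lemma 1 shows that $h=u^\beta+G(Pu^\beta-u^\beta)$ satisfies $Ph=h$ and $h_k\sim u_k^\beta$. Positivity for all $k$ follows by downward induction. Thus $P(i,j)h_j\asymp j^{-\beta}/(j-i)$. For $i\le m$ and $M\ge2$, this gives
$$\sum_{j>m}P(i,j)h_j\ge m^{-\beta}/C,\qquad\sum_{j>Mm}P(i,j)h_j\le C(Mm)^{-\beta}. \tag{8}$$

As in [14], we decompose paths at the step that crosses a level. For $k\le m\le n$ and $j>m$, let $Q_m(k,j)=\sum_{i\le m}G(k,i)P(i,j)$. Then
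$$h_k=\sum_{j>m}Q_m(k,j)h_j,\qquad \mu_{k,n}=\mu_{k,m}+\sum_{j>m}Q_m(k,j)\mu_{j,n}.$$
The first identity and (8) give $\mu_{k,m}\le Cm^\beta h_k$, so $\rho$ is bounded. Using (8) again,
$$\sum_{j>Mm}Q_m(k,j)h_j\le CM^{-\beta}h_k. \tag{9}$$
Take $m=\lfloor n/M^2\rfloor$. Up to an error $O(M^{-\beta})$, the second identity expresses $\rho_{k,n}$ as an average of $\rho_{j,n}$ over $M\le n/j\le M^2$. On this range, (6) gives $\rho_{j,n}=(n/j)^{-\beta}U[1,n/j]+o(1)$ uniformly. Let $n/k\to\infty$ and then $M\to\infty$, and use (7). ∎

The next lemma is a tree-graph bound in the sense of [20].

**Lemma 3.** *Suppose Assumption 1 holds with $c<\infty$. For $\gamma>\beta$ and each integer $p\ge1$,*
$$\mu_k^{(p)}\le C\ell_k^{2p-1}(n/k)^{p\gamma}.$$
*Under Assumption 2, this also holds with $\gamma=\beta$.*

*Proof.* For $p=1$, use $\mu_k\le n^\gamma G[j^{-\gamma}]_k$ and Lemma 1, or use Lemma 2. For $p\ge2$, write $D_a=1+\sum_b1[b\to a]D_b$, and expand the $p$th power into sums over distinct children. By (4) and $P\mu^{(i)}\le\mu^{(i)}$, for $k\le n$,
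$$\mu_k^{(p)}\le(P\mu^{(p)})_k+C\sum\prod_i\mu_k^{(p_i)}.$$
The sum is over tuples, possibly empty, with $1\le p_i<p$ and $\sum p_i\le p$. By induction, each product is at most $C\ell_k^{2p-2}(n/k)^{p\gamma}$. Apply $G$ and Lemma 1. ∎

### A.2 Growth of degrees

**Theorem 1, restated.** Under Assumption 1, $\mathbb E\Delta_n=n^{\beta+o(1)}$.

*Proof.* If $c<\infty$, take $\gamma>\beta$ and an integer $p>1/\gamma$. Lemma 3 gives $\mathbb E\Delta_n^p\le2\sum_k\mu_k^{(p)}\le Cn^{p\gamma}$. If $c=\infty$, the upper bound follows from $\Delta_n\le2n$.

For $0<\gamma<1$, Riemann sums give
$$\sum_{d<j}f(d)\big[(1-d/j)^{\gamma-1}-1\big]\to c\int_0^1\frac{(1-x)^{\gamma-1}-1}x\,dx=c(\psi(1)-\psi(\gamma)), \tag{10}$$
where we use Fatou's lemma if $c=\infty$. For $\gamma<\beta$ the limit exceeds $\theta$. Hence $\sum_{i<j}i^{\gamma-1}P(i,j)\ge j^{\gamma-1}$ for large $j$. Since $G(1,j)=\sum_{i<j}G(1,i)P(i,j)>0$, induction gives $G(1,j)\ge j^{\gamma-1}/C$. Therefore $\mathbb E\Delta_n\ge\mu_{1,n}\ge n^\gamma/C$. If $\beta=0$, use $\Delta_n\ge1$. ∎

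**Theorem 2, restated.** Under Assumption 2, almost surely, each $n^{-\beta}\deg_n(v)$ has a positive finite limit, and $n^{-\beta}\Delta_n$ converges to the maximum of these limits.

*Proof.* **Convergence.** Fix an endpoint $a$ with $|a|=k$. Let $\mathcal F_m$ be generated by the links up to time $m\ge k$. For $|b|>m$, let $\xi_b$ indicate that $b$ links to a member of $T_a$ with time at most $m$, and let $\pi_b=\mathbb E[\xi_b\mid\mathcal F_m]$. Since $Ph=h$,
$$Z_m=\sum_{|b|>m}\pi_bh_{|b|}=\sum_{u\in T_a,\,|u|\le m}\ \sum_{j>m}P(|u|,j)h_j$$
is a non-negative martingale with mean $h_k$. It is the analogue of Nerman's martingale [21]. Let $Z_\infty$ be its limit.

For $n\geq m$ we have $D_{a,n}=D_{a,m}+\sum_b\xi_bD_{b,n}$, so
$$n^{-\beta}\mathbb E[D_{a,n}\mid\mathcal F_m]=n^{-\beta}D_{a,m}+\sum_{|b|>m}\pi_bh_{|b|}\rho_{|b|,n}. \tag{11}$$
Applying (4) conditionally, and then Lemma 3, gives
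$$\mathbb E\operatorname{Var}(D_{a,n}\mid\mathcal F_m)\le\sum_{j>m}Q_m(k,j)\mu_j^{(2)}\le Cn^{2\beta}h_k\ell_m^2m^{-\beta}.$$

Choose $m=\lfloor\sqrt n\rfloor$. In (11), use Lemma 2 for $|b|\le n^{3/4}$ and (9) for the other terms. This yields
$$|n^{-\beta}D_{a,n}-\alpha_1Z_m|\le o(1)Z_m+Y_n,\qquad \mathbb EY_n=O(n^{-\beta/5}),$$
with deterministic $o(1)$ and $Y_n\geq0$. By Borel–Cantelli, $n^{-\beta}D_{a,n}\to W_a:=\alpha_1Z_\infty$ almost surely along $n=\lfloor(1+\delta)^i\rfloor$. Since $D_{a,n}$ is non-decreasing in $n$, letting $\delta\downarrow0$ gives convergence along all $n$.

**The maximum.** For fixed $m$, (11) tends to $\alpha_1Z_m$. Jensen's inequality, Fatou's lemma and Lemma 3 give $\mathbb EZ_m^p\le C\ell_k^{2p-1}k^{-p\beta}$. By (8), $D_{a,n}\le Cn^\beta Z_n$. Doob's inequality now gives, for integers $p\ge2$,
$$\mathbb E\sup_n(n^{-\beta}D_{a,n})^p\le C\ell_k^{2p-1}k^{-p\beta}.$$
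This is summable over $a$ when $p\beta>1$. Almost surely, for each $\delta>0$, only finitely many vertices ever have degree above $\delta n^\beta$. This proves the claim about $\Delta_n$.

**Positivity.** Let $\varpi_k=\mathbb P(W_a>0)$. We have $\mathbb EW_a=\alpha_1h_k$ and $\mathbb EW_a^2\le C\ell_k^3k^{-2\beta}$, so $\varpi_k\ge1/(C\ell_k)$.

Each event $\{b\to a,\ W_b>0\}$ implies $W_a>0$. These events are pairwise negatively correlated. To see this, apply (4) to the thresholds $D_{b,n}>\delta n^\beta$, let $n\to\infty$, and let $\delta\downarrow0$ through continuity points. The second moment method therefore gives
$$\varpi_k\ge\frac{(P\varpi)_k}{1+(P\varpi)_k}, \tag{12}$$
where the right side is $1$ if $(P\varpi)_k=\infty$.

In the sum $\ell_k\sum_{j>k}f(j-k)/\ell_j^2$, the ranges $j\le2k$ and $j>2k$ each contribute $1+o(1)$. Choose $k_0$ so that the sum is at least $3/2$ for $k\ge k_0$. For $\sigma>0$, let $y_k^\sigma=\min(1/6,\sigma/\ell_k)$. Since $\ell_ky_k^\sigma$ is non-decreasing, $Py^\sigma\ge\frac32y^\sigma$ on $[k_0,\infty)$.

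By (12), the bound $\varpi\ge y^\sigma$ on this range implies $\varpi\ge\frac65y^\sigma\ge y^{6\sigma/5}$. It holds for small $\sigma$, so iteration gives $\varpi_k\ge1/6$ for $k\ge k_0$. As $\sum1/(j\log j)$ diverges, $P\varpi$ is infinite everywhere. Hence $\varpi_k=1$ for every $k$. ∎

### A.3 An equation for the Laplace transform

From now on Assumption 2 holds. Fix $\eta\in(0,1-\beta)$ and $\gamma_0\in(\beta/2,\beta)$ with $\gamma_0+\eta>\beta$.

The branches of a tree are dependent, because they compete for later endpoints. As in mean-field percolation [20], we control this dependence by a small diagram.

**Lemma 4.** *For large $k$, $\sum_{j>k}G(k,j)^2(k/j)^{\gamma_0}\le C\ell_k^{-5/4}$.*

*Proof.* Put $\Lambda=\lceil\ell_k^3\rceil$ and $\varepsilon=\ell_k^{-3/4}$. For large $k$ we have $\ell_k^{-1}\sum_{d\le\Lambda}f(d)\le\varepsilon\le1/2$. Therefore
$$\sum_{d=1}^\Lambda P^m(k,k+d)\le\varepsilon^m,\qquad\sum_{d=1}^\Lambda G(k,k+d)\le2\varepsilon.$$
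A path of one or two steps covering distance $d$ has a step of length at least $d/2$. Such paths contribute at most $C/d$, so
$$G(k,k+d)\le\frac C{d+1}+2\varepsilon^3\qquad(0\le d\le\Lambda). \tag{13}$$

Now start the chain of times at $j>k+\Lambda$. By (10) with $\gamma=1-\eta>\beta$, the current time raised to the power $-\eta$ is a supermartingale while the time exceeds $k$. Here its value after killing is zero. The chain therefore enters $[k,k+\Lambda]$ with probability at most $(2k/j)^\eta$.

Given the position from which it enters, its landing point has a non-decreasing mass function on $[k,k+\Lambda]$, because $f$ is non-increasing. The bound in (13) is non-increasing in $d$. Its mean at the landing point is thus at most its uniform average, which is $O(\varepsilon^3)$. Hence $G(k,j)\le C\varepsilon^3(k/j)^\eta$.

By Lemma 1, the required sum is at most
$$4\varepsilon^2+C\varepsilon^3G[(k/j)^{\gamma_0+\eta}]_k\le C\ell_k^{-5/4}.\qquad∎$$

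For $0<s\le1$, define
$$w_k=1-\mathbb Ee^{-sD_k},\qquad q=Pw,\qquad B_k=\sum_{j>k}G(k,j)^2w_j.$$
All three vanish for $k>n$. Also $w_k,q_k\le s\mu_k$.

**Lemma 5.** *Let $\Phi(q)=q-q^2/2+q^3/6$. For $k\le n$,*
$$w_k\le s+\Phi(q_k)+B_k, \tag{14}$$
$$w_k-q_k=s-\tfrac12q_k^2+R_k,\qquad |R_k|\le s^2+sq_k+\min(q_k^2,\ q_k^3+B_k). \tag{15}$$

*Proof.* Restrict the forest to times at most $n$, and fix $a$ with $|a|=k$. Let $S_b=T_b$ if $b\to a$, and $S_b=\emptyset$ otherwise. Put $\zeta(x)=1-e^{-sx}$ and $\zeta_b=\zeta(\#S_b)$. Then
$$w_k=1-e^{-s}+e^{-s}X,\qquad X=\mathbb E\Big[1-\prod_b(1-\zeta_b)\Big].$$
Let $\Sigma_i$ be the expected $i$th elementary symmetric function of the $\zeta_b$. We have $\Sigma_1=q_k$, and (4) gives $\Sigma_i\le q_k^i/i!$. We claim that
$$2\Sigma_2\ge q_k^2-B_k. \tag{16}$$

Condition on $S_b=S\ne\emptyset$. The links of endpoints outside $S$ are then independent, each conditioned to avoid $S$. Generate them from an independent copy of the forest, marked by a tilde, by redrawing the links that point into $S$.

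Any path to $a$ in the copy that avoids $S$ is retained. Since $\zeta$ is increasing and subadditive, for every $b'$,
$$\tilde\zeta_{b'}\le\zeta_{b'}1[b'\ne b]+\sum_{u\in S\cap\tilde S_{b'}}\zeta(\tilde D_u).$$
For $b'=b$, the term $u=b$ already gives this inequality. The event $u\in\tilde T_a$ has probability $G(k,|u|)/2$ and is independent of $\tilde D_u$. Summing over $b'$ gives
$$\mathbb E\Big[\sum_{b'\ne b}\zeta_{b'}\;\Big|\;S_b=S\Big]\ge q_k-\frac12\sum_{u\in S}G(k,|u|)w_{|u|}.$$
Multiply by $\zeta(\#S)\le1$, average over $S$, and sum over $b$. Since $\sum_b\mathbb P(u\in S_b)=G(k,|u|)/2$ for $|u|>k$, this proves (16).

The Bonferroni inequalities give $0\le X\le q_k$ and $\Sigma_1-\Sigma_2\le X\le\Sigma_1-\Sigma_2+\Sigma_3$. Thus
$$q_k-q_k^2/2\le X\le\min\big(q_k,\ \Phi(q_k)+B_k\big).$$
Both conclusions follow from $0\le s+X-w_k\le s^2+sq_k$. ∎

The next lemma treats the crossover and the upper power law together. Let $K=K_n\to\infty$, and consider two cases:

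- Case I: $K=n$. Set $g(t)=U[1,1/t]$, which is zero for $t\ge1$.
- Case II: $n/K\to\infty$. Set $g(t)=\alpha_1t^{-\beta}$.

In both cases put $L=\log K$ and $x_*=L^2(n/K)^\beta$.

**Lemma 6.** *In each case there are measures $\nu_t$ on $(0,\infty)$, depending only on $t$ and $\theta$, with the following property. If $k/K\to t\in(0,\infty)$, then*
$$L\,\mathbb P(D_k>yx_*)\to\nu_t(y,\infty)$$
*for every $y>0$ that is not an atom of $\nu_t$. In Case II, $\nu_t(y,\infty)=\nu(yt^\beta,\infty)$, where $\nu$ is uniquely determined by (2), and $0<A<\infty$.*

*Proof.* Fix $\lambda>0$, take $s=\lambda/x_*$, and let $k/K\to t$. By (6) or Lemma 2, $Ls\mu_k\to\lambda g(t)$. By Lemma 2 and (3),
$$w_j,q_j\le C\ell_jL^{-2}(K/j)^\beta\le C_tL^{-1}(k/j)^{\gamma_0}\qquad(j\ge k). \tag{17}$$
Lemmas 4 and 5 then give $R_j=o(L^{-2})$ and $w_j-q_j=O(L^{-2})$, uniformly for $j/K$ in compact subsets of $(0,\infty)$. We set $R_j=0$ for $j>n$.

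Applying $G$ to (15) gives
$$w_k=s\mu_k-\tfrac12G[q_j^2]_k+G[R_j]_k. \tag{18}$$
Split the last term at $j=Mk$. Beyond that point use $|R_j|\le s^2+sq_j+q_j^2$. By (17),
$$L\,G[|R_j|]_k\le o(1)\,U_k[1,M]+(s+C_t/L)Ls\mu_k+C_t\int_{z>M}z^{-2\gamma_0}U_k(dz).$$
Since $2\gamma_0>\beta$, this tends to zero as $n\to\infty$ and then $M\to\infty$.

We identify the limit by the half-relaxed limit method of Barles and Perthame. Let $\bar\phi(t)$ and $\underline\phi(t)$ be the upper and lower limits of $Lw_k$ as $n\to\infty$ and $k/K\to t$ jointly. They are semicontinuous and lie in $[0,Ct^{-\beta}]$.

The functions $z^{2\gamma_0}(Lq_{kz})^2$ are uniformly bounded by (17). We may therefore apply Skorokhod's representation to (6), and then Fatou's lemma to (18), to obtain
$$\bar\phi(t)\le\lambda g(t)-\frac12\int\underline\phi(tz)^2U(dz),\qquad \underline\phi(t)\ge\lambda g(t)-\frac12\int\bar\phi(tz)^2U(dz).$$
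The difference $\Xi=\bar\phi-\underline\phi$ satisfies $\Xi(t)\le C\int(tz)^{-\beta}\Xi(tz)U(dz)$. Iterating with (6) gives
$$\Xi(t)\le\frac{(Ct^{-\beta})^m}{\prod_{i=2}^m\kappa(i\beta)}.$$
This tends to zero as $m\to\infty$, because $\kappa(\gamma)\to\infty$. Hence $Lw_k\to\phi_\lambda(t)$, where
$$\phi_\lambda(t)=\lambda g(t)-\frac12\int\phi_\lambda(tz)^2U(dz). \tag{19}$$
The same iteration shows that (19) has only one non-negative solution bounded by a multiple of $t^{-\beta}$.

Consider the measures $L\,\mathbb P(D_k/x_*\in dy)$. Their moments of each order $p\ge1$ are bounded, by Lemma 3. After weighting by $1-e^{-y}$, their Laplace transforms converge to $\phi_{\lambda+1}(t)-\phi_\lambda(t)$. The continuity theorem and the moment bounds give the stated convergence of tails. They also show that $\nu_t$ has finite moments of every order $p\geq1$, and that
$$\phi_\lambda(t)=\lambda g(t)-\int(e^{-\lambda y}-1+\lambda y)\,\nu_t(dy). \tag{20}$$
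This identity determines $\nu_t$.

In Case II, uniqueness in (19) gives $\phi_\lambda(t)=\phi_{\lambda t^{-\beta}}(1)$. This is the claimed scaling, with $\nu=\nu_1$. Differentiate (19) $p\geq2$ times at $\lambda=0$. The differentiated integrands are $O(z^{-2\beta})$, so this is allowed. Using (6) and (20), we obtain (2).

Since $\kappa(p\beta)\ge\kappa(2\beta)>0$, comparison with the Catalan recursion gives $\alpha_p\le C^pp!$. The moments therefore determine $y^2\nu(dy)$, and hence $\nu$. Finally, $A>0$ because $\alpha_2>0$, and $A<\infty$ because $1/\beta>1$. ∎

### A.4 The degree distribution

**Theorem 3, restated.** Under Assumption 2, $N_n(x)$ has the asymptotics (a)–(d) of Section 4.

*Proof.* Each claimed asymptotic tends to infinity. By (5), it is enough to prove it for $\mathbb EN_n(x)$.

In parts (a) and (b), write $L=\log n$. From $\ell_k=\log k+O(1)$,
$$\sum_{j\le n}P(k,j)\ \begin{cases}\le1+C\log(en/k)/L,& n/L^2\le k\le n,\\ =1+O_\delta(1/L),&\delta n\le k\le(1-\delta)n.\end{cases} \tag{21}$$

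**(a)** Let $|a|=k$ with $k/n\to t\in(0,1)$. Explore $T_a$ up to time $n$ by revealing the children of one endpoint at a time. Stop once more than $x$ endpoints have been found.

Suppose the current endpoint $b$ has $n-|b|\ge\delta n$. Given the past, undiscovered endpoints link to $b$ independently, with their original probabilities multiplied by $1+O(1/L)$. These probabilities are $O(1/L)$, and by (21) they sum to $1+o(1)$. The number of children is therefore asymptotically Poisson(1).

With probability $1-O(1/L)$, every child $u$ has $n-|u|\ge(n-|b|)/2$. The approximation thus applies throughout the bounded exploration. So $D_k$ converges in law to the total progeny of a Poisson(1) branching process, which has mass function $j^{j-1}e^{-j}/j!$. Substitute in (5), using $\sum_{k\le tn}1/\ell_k\sim tn/L$.

**(b)** Fix $\lambda>0$, and put $s=\lambda/x$ and $\omega=\sqrt{2s}$. Then $\omega\to0$ and $1/L=o(\omega)$. We show that $w_k\sim\omega$ uniformly on $[\delta n,(1-\delta)n]$.

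For $n/L^2\le k\le n$, let $\bar w_k=\max_{k\le j\le n}w_j$. Apply (14) at a maximizing index. The function $\Phi$ is increasing and locally Lipschitz, so (21) and Lemma 4 give
$$\bar w_k^2/2-\bar w_k^3/6\le s+C\bar w_k(n/k)^{\gamma_0}/L.$$
As $\bar w_k\le1$, the left side is at least $\bar w_k^2/3$. Hence
$$\bar w_k\le C\omega(n/k)^{\gamma_0}. \tag{22}$$
Substituting back gives $w_k\le(1+o(1))\omega$ uniformly on $[\delta n,n]$. Lemmas 4 and 5 then give $R_k=o(s)$ on that interval.

For the lower bound, take a Lipschitz function $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,1-\delta]$ and $0$ on $[1-\delta/2,1]$. Let
$$J=\max_{\delta n\le k\le n}\big(\omega\chi(k/n)-w_k\big).$$
If $J>0$, it is attained at some $k<(1-\delta/2)n$. Using (21) and $\sum_{j\le n}P(k,j)(j-k)/n=O(1/L)$, we find
$$q_k\ge\omega\chi(k/n)-J-O(\omega/L)=w_k-o(s).$$
Now (15) gives $q_k^2\ge2s-o(s)$ and $w_k=q_k+O(s)$. Thus $J\le\omega-w_k\le o(\omega)$, which proves the lower bound.

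Times $k<n/L^2$ create at most $2n/L^2=o(n\omega/L)$ vertices. For the other times, (22) allows dominated convergence. Therefore
$$\lambda\int_0^\infty e^{-\lambda y}\,\mathbb EN_n(xy)\,dy=\sum_{k\le n}\frac{2\theta}{\ell_k}w_k\sim\frac{2\theta n}L\sqrt{\frac{2\lambda}x}.$$
The non-increasing functions $y\mapsto L\sqrt x\,\mathbb EN_n(xy)/(2\theta n)$ thus have Laplace transforms converging to $\sqrt{2/\lambda}$. This is the transform of $\sqrt{2/(\pi y)}$. The continuity theorem and monotonicity give pointwise convergence. Take $y=1$.

**(c) and (d)** Use the notation of Lemma 6, and suppose $x/x_*\to y\in(0,\infty)$. With $k=\lceil tK\rceil$, Equation (5) reads
$$\mathbb EN_n(x)=\frac{2\theta K}{L^2}\int_0^\infty\frac{L^2}{\ell_k}\mathbb P(D_k>x)\,dt. \tag{23}$$
By Markov's inequality and Lemma 3, the integrand is at most $C(\ell_k/L)^{2p-2}t^{-p\beta}$. For $t\le1$, take $p=1$. For $t>1$, take $p>1/\beta$ and use $\ell_k/L\le C(1+\log t)$. Together these give an integrable bound.

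For (c), take $K=n$ and define $\Psi(y)=\int_0^1\nu_t(y,\infty)\,dt$ using Case I. At a continuity point $y$ of $\Psi$, almost every $\nu_t$ has no atom at $y$. Lemma 6 and dominated convergence show that the integral in (23) tends to $\Psi(y)$.

For (d), put
$$K_0=nx^{-1/\beta},\qquad K=K_0(\log K_0)^{2/\beta}.$$
Then $K\to\infty$, $L\sim\log K_0$ and $x_*\sim x$. Also $(n/K)^\beta\ge x/\log^2n\to\infty$, so Case II applies. The integral in (23) tends to
$$\int_0^\infty\nu(t^\beta,\infty)\,dt=A.$$
Since $K/L^2\sim K_0(\log K_0)^{2/\beta-2}$, this proves (d).

It remains to find the behavior of $\Psi$ at zero and infinity. Take any sequence of continuity points tending to either end, and let $y_n$ move along it slowly enough that the limit in (c) remains accurate. Comparing with (b) or (d) at $x=y_n\log^2n$ gives the two stated asymptotics along that sequence. Monotonicity extends them to all $y$, and shows that $\Psi$ is positive. ∎
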